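# Collapsing the polytope: which links can a few subpopulations pin down?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two destructive measurement techniques can be linked by applying each of them to the same subpopulations. In general this only confines the link to a polytope. For a given link, what is the least number of subpopulations that can shrink the polytope to a single point? We show that the answer lies between $a$ and $2a+1$, where $a\ge1$ is the arboricity of the link's support, a local measure of its ambiguity. Every value in this range occurs, and the numbers of categories do not enter the bounds. When each category of the first technique is split between at most two categories of the second, we give an exact formula, in which planarity appears. An experimenter who knows nothing about the link, but can choose subpopulations one at a time, needs at most twice the optimal number.

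---

Suppose one technique sorts cells into many fine types, a second gives them coarse labels, and no cell survives either procedure. We would like to know the *link*: the probability that a cell of each type would have received each label. Loper [1] proposed sampling several subpopulations with both techniques and assuming that they all share one link. The links consistent with such data form a polytope. Linear algebra alone cannot reduce this polytope to a point until there are as many subpopulations as types. Loper observed, however, that the nonnegativity of probabilities can make it much smaller than its dimension suggests.

How far can this effect go? We fix a link and ask for the fewest subpopulations that leave it as the *only* consistent one. The analyst is told nothing about the link, so the data must rule out every competitor, including dense ones. We find the following.

- The number is determined, up to essentially a factor of two, by a simple count on the support of the link. Both of our bounds are best possible.
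- The upper bound is achieved by tilting one population along one marker, provided the marker puts the types in a suitable order.
- There are also topological obstructions. If five labels are confused in pairs, by one type for each pair, then no three subpopulations identify the link, although three pass the count.

The closest earlier result comes from nonnegative compressed sensing, and goes back to the neighborliness of cyclic polytopes: $2s+1$ suitable measurements determine any nonnegative vector with at most $s$ nonzero entries [3, 4]. Applied column by column, it gives $2s+1$ subpopulations, where $s$ is the largest number of types that can receive one label. We always have $a\le s$, and $s$ can be arbitrarily large while $a=1$. The later version of Loper's work [2] gives conditions under which an estimator of the link is consistent.

A second body of work treats the linear problem in which the support is *known*. Our count is the one in Whiteley's theory of polyhedral scenes [5], and our lower bound is its easy direction. Musco and Ramesh [6] show that degeneracy governs the number of matrix-vector products needed to learn a matrix with a given sparsity pattern. Campi and Martini [7] study the supports of extremal martingale couplings, which correspond to vertices of our polytope for two subpopulations. We need the link to be the whole polytope, which is stronger than being a vertex. The dual certificates for this are power diagrams, as in the work of Kleiner, Moldovanu, Strack and Whitmeyer on fusions [8].

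## 1 Mathematical formulation

We use the model of [1].

- The first technique reports a *type* $x\in\Omega_X$ and the second a *label* $y\in\Omega_Y$. There are $n$ types and $m\ge2$ labels.
- A *link* is a nonnegative $n\times m$ matrix $q(y|x)$ whose rows sum to one. The true link is $q^*$.
- A *design* with $L$ subpopulations is a nonnegative $L\times n$ matrix $p(x|\ell)$ whose rows sum to one.
- Unlimited data reveal $p$ and $pq^*$, and hence the polytope $\Theta(p)\triangleq\{\text{links } q:\ pq=pq^*\}$.

We say that $p$ *identifies* $q^*$ if $\Theta(p)=\{q^*\}$. Our object of study is

$$\lambda(q^*)\triangleq\min\{L:\ \text{some design with $L$ subpopulations identifies } q^*\}.$$

The identity design shows that $\lambda\le n$. Write $S_x=\{y:q^*(y|x)>0\}$ and $T_y=\{x:q^*(y|x)>0\}$. By considering $q^*+\epsilon v$ for small $\epsilon>0$, we see that $p$ identifies $q^*$ exactly when $v=0$ is the only $n\times m$ matrix with

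$$v\mathbf 1=0,\qquad pv=0,\qquad v_{xy}\ge0\ \text{ whenever } y\notin S_x. \tag{1}$$

So $\lambda$ depends only on the support of $q^*$.

The design must depend on that support. If $L<n$, take $k\neq0$ with $pk=0$. Consider the deterministic link that gives $x$ the first label if $k_x<0$ and the second otherwise. Then the matrix with columns $k,-k,0,\dots,0$ solves (1). Thus no design with fewer than $n$ subpopulations identifies all deterministic links.

For a set $U$ of labels, let

$$e(U)\triangleq\sum_x\max(|S_x\cap U|-1,\,0)=\sum_{y\in U}|T_y|-\Big|\bigcup_{y\in U}T_y\Big|.$$

This counts the independent ways to move probability among the labels of $U$ without leaving the support. Put

$$\alpha\triangleq\max_{|U|\ge2}\frac{e(U)}{|U|-1},\qquad a\triangleq\lceil\alpha\rceil.$$

We call $a$ the *arboricity* of the link. It is zero exactly when the link is deterministic. The name comes from Nash-Williams' theorem [9]: a loopless multigraph is a union of $L$ forests if and only if every nonempty vertex set $U$ spans at most $L(|U|-1)$ edges.

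## 2 Algorithm

Assume $a\ge1$. We first put the types in order, and then build subpopulations along that order.

The *support graph* joins $x$ to $y$ whenever $y\in S_x$. A *splitting* replaces each label by $a$ copies and hands each edge at that label to one of the copies. (This is a detachment in the sense of [10].) Lemma 1 in Appendix A shows that some splitting is a forest.

Root each tree of this forest, and order the roots and the children of every node. A depth-first traversal lists the nodes in *preorder* if it records each node on arrival, and in *postorder* if it records each node on departure. The *last copy* of a label is the one that comes last in the current preorder.

```
Algorithm 1: Ordering the types
Data:   The support of a link of arboricity a ≥ 1
Result: A linear order on the types

Choose a splitting that is a forest; root and order it arbitrarily;
while some copy B is not the last copy B* of its label,
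      and has a child x whose subtree does not contain B* do
    Cut x, with its subtree, from B and make it the last child of B*;
end
Return the types in postorder;
```

Take any function $t:\Omega_X\to\mathbb R$ that is strictly increasing in this order, and any strictly positive distribution $\mu$ on $\Omega_X$. For any distinct reals $\theta_1,\dots,\theta_{2a+1}$, set

$$p(x|\ell)\ \propto\ \mu(x)\,e^{\theta_\ell t(x)}. \tag{2}$$

For example, passing the population $\mu$ through Gaussian gates of equal width on the marker $t$ produces a design of this form.

**Theorem 1.** *Let $q^*$ be any link with arboricity $a\ge1$. Then Algorithm 1 terminates, every design (2) identifies $q^*$, and*

$$a\ \le\ \lambda(q^*)\ \le\ 2a+1.$$

*Conversely, for every $a\ge1$ and every integer $j$ with $a\le j\le2a+1$, some link has arboricity $a$ and $\lambda=j$.*

*Proof.* See Appendix A. □

A scientist who has a guess for the support can therefore confirm it with few subpopulations, without assuming it in the analysis. If subpopulations can be chosen sequentially, no guess is needed.

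**Theorem 2.** *Suppose that we may repeatedly choose a distribution on $\Omega_X$ and observe the exact distribution of labels that it produces. There is a randomized procedure, depending only on $n$ and $m$, with the following property. For every link $q^*$, it almost surely stops after at most $2\lambda(q^*)$ subpopulations, and these identify $q^*$.*

*Proof.* See Appendix C. □

Identification also gives stability. Let $|\cdot|$ be the Frobenius norm. The first and third conditions of (1) define a closed cone. If $p$ identifies $q^*$, then $|pv|$ has a positive minimum on the unit vectors of this cone, so

$$|q-q^*|\le C\,|pq-pq^*|\qquad\text{for every link } q.$$

Let $\hat p,\hat h$ be the empirical versions of $p,pq^*$, based on $N$ specimens per subpopulation and technique. It follows that any link minimizing $|\hat pq-\hat h|$ is within $O_P(N^{-1/2})$ of $q^*$. It also follows that if the true link is merely within $\epsilon$ of $q^*$, its polytope has diameter $O(\epsilon)$. We do not bound $C$, which depends on the design and the support and may be large.

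## 3 Exact results

Call a link *pairwise* if $|S_x|\le2$ for every $x$. Its *confusion graph* $G$ is the multigraph on the labels with one edge $S_x$ for each type with $|S_x|=2$. Then $e(U)$ is the number of edges inside $U$. Ignoring multiplicities, define

$$\nu(G)\triangleq\begin{cases}2&\text{if every component of $G$ is a path or a single vertex,}\\ 3&\text{if $G$ is any other planar graph,}\\ 4&\text{if $G$ is not planar.}\end{cases}$$

**Theorem 3.** *Let $q^*$ be a pairwise link whose sets $T_y$ are nonempty and distinct. Then*

$$\lambda(q^*)=\max\big(\lfloor\alpha\rfloor+1,\ \nu(G)\big).$$

*In particular, if $G$ has no repeated edges, then three subpopulations can identify $q^*$ if and only if $G$ is planar.*

*Proof.* See Appendix B. □

The Allen Institute data in [1] have 116 types and 14 labels. Linear algebra asks for 116 subpopulations, and the column-by-column bound $2s+1$ is at least 19. The table shows what some hypothetical supports of this size require. In each row, the types not used as edges are deterministic and cover all 14 labels.

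| Confusion graph | $\alpha$ | $\lambda$ |
|---|---|---|
| No edges (one clustering refines the other) | 0 | 2 |
| A path through all labels | 1 | 2 |
| A cycle through all labels | 14/13 | 3 |
| A planar triangulation (36 edges) | 36/13 | 3 |
| $K_{3,3}$ on six labels (9 edges) | 9/5 | 4 |
| $K_5$ on five labels (10 edges) | 5/2 | 4 |
| All 91 pairs | 7 | 8 |

So nine ambiguous types can cost more than thirty-six, depending on how they are arranged.

## 4 Conclusions

The number of subpopulations that a link requires is set by its densest pocket of ambiguity, however many categories the two techniques have. Even an analyst who was told the support would need $a$ subpopulations, and $2a+1$ suffice for one who is told nothing.

Our lower bounds apply to whatever subpopulations a laboratory has. The upper bounds assume that it can produce the prescribed mixtures of types without disturbing the link. Two natural next questions are what happens when subpopulations must come from a limited menu, and how much extra subpopulations can reduce the number of specimens needed.

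## A Proof of Theorem 1

We use two classical results.

- *Laguerre's rule of signs* [11]. If $t_1<\dots<t_n$ and the reals $c_i$ are not all zero, then $\theta\mapsto\sum_ic_ie^{\theta t_i}$ has at most as many real zeros as $c_1,\dots,c_n$ has sign changes. Zero terms are skipped when counting sign changes.
- *Matroid partition* [12]. Let two matroids on a finite set $E$ have rank functions $r_1,r_2$. Then $E$ can be partitioned into an independent set of the first and an independent set of the second if and only if $|J|\le r_1(J)+r_2(J)$ for all $J\subseteq E$.

Lemmas 1 and 2 below show that Algorithm 1 can start and must stop. In the final forest, write $u\prec y$ if the last copy of $u$ precedes the last copy of $y$ in preorder. Lemma 2 also gives the following property of the returned order.

> $(\star)$ If a type $x$ lies strictly between two types adjacent to the same copy of $y$, then $u\succeq y$ for every $u\in S_x$.

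*Proof of the upper bound.* Let $p$ be a design (2), and suppose that $v\ne0$ solves (1). Let $y$ be the $\prec$-largest label whose column in $v$ is nonzero. We read this column in the order returned by the algorithm, and note two things.

- If $v_{xy}<0$, then $y\in S_x$. So $x$ is adjacent to one of the $a$ copies of $y$.
- If $x$ lies strictly between two types adjacent to the same copy of $y$, then $v_{xy}\le0$. Indeed, row $x$ sums to zero and the columns after $y$ vanish, so $v_{xy}=-\sum_{u\prec y}v_{xu}$. By $(\star)$, none of these $u$ lies in $S_x$, so each $v_{xu}\ge0$.

If the column had $2a+1$ or more sign changes, it would contain $a+1$ negative entries with a positive entry between any two of them. Two of the corresponding types would be adjacent to the same copy, contradicting the second observation. So the column has at most $2a$ sign changes.

On the other hand, $pv=0$ says that

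$$\theta\mapsto\sum_x\mu(x)\,v_{xy}\,e^{\theta t(x)}$$

vanishes at the $2a+1$ points $\theta_\ell$. This contradicts Laguerre's rule. Hence $p$ identifies $q^*$. □

*Proof of the lower bound.* Let $p$ identify $q^*$ with $L$ rows, and fix $U$ with $|U|\ge2$. The matrices with zero row sums that are supported on $\{(x,y):y\in S_x\cap U\}$ form a space of dimension $e(U)$. By (1), the map $v\mapsto pv$ is injective on this space. Its values have zero row sums and vanish outside the columns $U$, so they lie in a space of dimension $L(|U|-1)$. Thus $L\ge\alpha$, and so $L\ge a$. □

*Proof that every value occurs.* Fix $a\le j\le2a+1$ and take $n=j$ types. Take one label $y_0$ with $T_{y_0}=\Omega_X$, and a further label $y_A$ with $T_{y_A}=A$ for each $a$-element set $A\subseteq\Omega_X$. If $y_0\in U$ then $e(U)=a(|U|-1)$, and otherwise $e(U)\le a|U|-a$. So the arboricity is $a$.

A design with fewer than $n$ rows has a kernel vector $k\ne0$. Since $n\le2a+1$, we may change the sign of $k$ so that it has at most $a$ negative entries. Choose $A$ containing their positions. The matrix with $k$ in column $y_A$, $-k$ in column $y_0$ and zeros elsewhere solves (1). Hence $\lambda=n=j$. □

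**Lemma 1.** *If $a\ge1$, some splitting of the support graph is a forest.*

*Proof.* Consider two matroids on the edges of the support graph. In the first, the independent sets are the acyclic ones. In the second, they are the sets with at most $a-1$ edges at each label.

Fix an edge set $J$. Let $U$ be the set of labels meeting at least $a$ edges of $J$, and let $J'$ consist of the edges of $J$ at these labels. Then

$$r_2(J)=|J\setminus J'|+(a-1)|U|.$$

Consider a connected component of $J'$, with edges $J_0$, types $X_0$ and labels $U_0$. We have $|J_0|-|X_0|\le e(U_0)\le a(|U_0|-1)$, also when $|U_0|=1$. Since $a\ge1$,

$$|J_0|\le(|X_0|+|U_0|-1)+(a-1)|U_0|=r_1(J_0)+(a-1)|U_0|.$$

Summing over components gives $|J'|\le r_1(J')+(a-1)|U|$. Hence $|J|\le r_1(J)+r_2(J)$.

So the edges can be partitioned into an acyclic set and a set with at most $a-1$ edges at each label. Hand the acyclic set to the first copies of the labels, and hand each remaining edge to a copy of its own. The remaining edges then end in leaves, so they create no cycle. □

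**Lemma 2.** *Algorithm 1 terminates, and its output satisfies $(\star)$.*

*Proof.* A move transfers one edge between two copies of the same label. Since $B^*$ is outside the moved subtree, the result is again a rooted forest and a splitting.

List the numbers of children of the nodes in preorder. A move changes only the child lists of $B$ and $B^*$, and $B^*$ comes after $B$. So the traversal is unchanged until it reaches $B$, where the number of children drops by one. The list therefore decreases lexicographically. There are finitely many such lists, so the algorithm terminates.

In the final forest, let $B$ be a copy of $y$ with at least two neighbors, and let $B^*$ be the last copy of $y$. Then $B$ has a child, and the stopping condition gives two facts.

- The subtree of $B$ contains $B^*$, possibly with $B^*=B$.
- If $B$ has two or more children then $B=B^*$, since their disjoint subtrees cannot all contain $B^*$.

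In postorder, the earliest neighbor of $B$ is its first child. This is followed by the subtrees of the other children of $B$, and then by $B$. If $B$ has a parent, next come the subtrees of the later siblings of $B$, and then the parent. Siblings of $B$ are copies of labels, because the forest is bipartite. So a type $x$ strictly between two neighbors of $B$ falls into one of two cases.

1. It lies in the subtree of a child of $B$ other than the first. Then $B=B^*$, and every neighbor of $x$ lies in the subtree of $B^*$.
2. It is a proper descendant of a later sibling $B'$ of $B$. Then every neighbor of $x$ lies in the subtree of $B'$. In preorder this subtree follows the whole subtree of $B$, and so it follows $B^*$.

In both cases, every neighbor of $x$ equals or follows $B^*$ in preorder. Each $u\in S_x$ has a copy among these neighbors, so its last copy also equals or follows $B^*$. That is, $u\succeq y$. □

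## B Proof of Theorem 3

Condition (1) makes sense for any real $L\times n$ matrix $p$, and depends on $p$ only through its kernel. If the first row of $p$ is strictly positive, we can add multiples of it to the other rows and normalize, obtaining a design with the same kernel. So it suffices to construct such matrices.

Write $p_x\in\mathbb R^L$ for column $x$. By Lemma 3 below, (1) has only the zero solution exactly when both of the following hold.

- **(I)** No nonzero $v$ that vanishes off the support of $q^*$ satisfies $v\mathbf1=0$ and $pv=0$.
- **(II)** There are points $w_y\in\mathbb R^L$ with $S_x=\arg\max_y\langle p_x,w_y\rangle$ for every $x$.

Call $x$ an *edge* if $S_x=\{y,y'\}$ has two elements, and put $d_x(w)=w_y-w_{y'}$, fixing either orientation. For a pairwise link, (I) says that the linear functionals $w\mapsto\langle p_x,d_x(w)\rangle$, one for each edge, are independent.

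*Proof of the lower bound.* Let a design with $L$ rows identify $q^*$, and take $w$ from (II). The points $w_y$ are distinct because the sets $T_y$ are.

Fix $U$ with $|U|\ge2$. The $e(U)$ functionals of the edges inside $U$ are independent on $(\mathbb R^L)^U$. They vanish on the $L$-dimensional space of constant configurations, and also on the nonconstant configuration $w|_U$. So $e(U)\le L(|U|-1)-1$, and therefore $L>\alpha$.

Let $P$ be the convex hull of the $w_y$. By (II), each edge of $G$ is a one-dimensional face of $P$.

- If $L\le3$, the graph of $P$ is planar, so $G$ is planar.
- Suppose $L=2$ and $\nu(G)>2$. Then $P$ is a polygon and $G$ contains its whole boundary. Every side therefore has a nonnegative outer normal $p_x$. This makes $P$ unbounded in the direction $(-1,-1)$, which is impossible.
- Suppose $L=1$. Then $\alpha<1$, so every $S_x$ is a singleton. By (II), the scalars $p_x$ are then positive and all the $S_x$ coincide. This is impossible, since $m\ge2$ and every $T_y$ is nonempty.

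Hence $L\ge\nu(G)$. □

*Proof of the upper bound.* Let $L=\max(\lfloor\alpha\rfloor+1,\nu(G))$. We first arrange (II), and then perturb to obtain (I).

*Step 1.* We find points $w_y^0$, and vectors $r_x^0$ with first coordinate 1, such that $S_x=\arg\max_y\langle r^0_x,w^0_y\rangle$. We work in dimension $\nu(G)$ and pad with zeros. Write $S_x=\{u,u'\}$, allowing $u=u'$.

- If $\nu=2$, number the labels $1,\dots,m$ so that edges join consecutive integers. Take $w^0_y=(-y^2,y)$ and $r^0_x=(1,u+u')$. Then $\langle r^0_x,w^0_y\rangle=uu'-(y-u)(y-u')$.
- If $\nu=4$, number the labels arbitrarily and take $w^0_y=(-y^4,y^3,y^2,y)$. Choose $r^0_x$ so that $\langle r^0_x,w^0_y\rangle=(uu')^2-(y-u)^2(y-u')^2$.
- If $\nu=3$, add a new vertex to the simple graph underlying $G$, and add edges until the graph is maximal planar. It has at least four vertices, so it is 3-connected. By Steinitz's theorem [13], every 3-connected simple planar graph is the graph of a 3-polytope. Choose affine coordinates in which the new vertex is the origin and each label is a vertex $(\xi_y,\eta_y,\zeta_y)$ with $\xi_y>0$. The face $S_x$ misses the origin, so there are $c_0,c_1,c_2$ with $c_0\xi_y+c_1\eta_y+c_2\zeta_y\le1$, with equality exactly for $y\in S_x$. Take $w^0_y=(-1,\eta_y,\zeta_y)/\xi_y$ and $r^0_x=(1,c_1,c_2)$. Then $\langle r^0_x,w^0_y\rangle\le-c_0$, with the same cases of equality.

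As before, the points $w^0_y$ are distinct.

*Step 2.* For arbitrary $w\in(\mathbb R^L)^m$ and $r\in(\mathbb R^L)^n$, define a matrix $p(w,r)$ by

$$p_x=|d_x(w)|^2\,r_x-\langle r_x,d_x(w)\rangle\,d_x(w)\ \text{ if $x$ is an edge},\qquad p_x=r_x\ \text{ otherwise}.$$

For every edge we have $p_x\perp d_x(w)$, so the ties required by (II) hold identically. At $(w^0,r^0)$, each $p_x$ is a positive multiple of $r^0_x$. The strict inequalities in (II), and the positivity of the first row, therefore hold on a neighborhood of $(w^0,r^0)$.

Condition (I) fails exactly where a Gram determinant vanishes, and this determinant is a polynomial in $(w,r)$. A nonzero polynomial cannot vanish on an open set. So it remains to find a single pair $(w,r)$, anywhere, at which (I) holds.

*Step 3.* This step is essentially Whiteley's theorem on parallel redrawings [5], and we include the short argument. If there are no edges, (I) is automatic.

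Otherwise, fix an edge $x$ and add a second copy of it to $G$. Since $L>\alpha$, the enlarged multigraph has at most $L(|U|-1)$ edges inside each nonempty $U$. By Nash-Williams' theorem it can be partitioned into $L$ forests. Assigning the $i$th coordinate vector to the edges of the $i$th forest makes the edge functionals independent. They are therefore independent for almost every assignment of vectors.

By Fubini's theorem we can fix one $r$ such that, for every edge $x$, the functionals $\langle r_{x'},d_{x'}(\cdot)\rangle$ of all edges $x'$ of $G$ are independent together with $\langle r',d_x(\cdot)\rangle$ for some $r'\in\mathbb R^L$. Let $W$ be the common kernel of the functionals of $G$. Then no $d_x$ vanishes identically on $W$. A real vector space is not a finite union of proper subspaces, so some $w\in W$ has $d_x(w)\ne0$ for every edge. At this $(w,r)$ we have $p_x=|d_x(w)|^2r_x$ for every edge, and (I) holds.

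This proves the formula. For the last assertion of the theorem, a simple planar graph has $e(U)\le3|U|-6$ when $|U|\ge3$ and $e(U)\le1$ when $|U|=2$, so $\alpha<3$. □

**Lemma 3.** *For any link and any real matrix $p$, system (1) has only the zero solution if and only if (I) and (II) hold.*

*Proof.* This is standard linear programming duality. Let $V=\{v:v\mathbf1=0,\ pv=0\}$. Its orthogonal complement consists of the matrices with entries $z_x-\langle p_x,w_y\rangle$. Let $Z$ be the set of positions outside the support, and let $V_Z$ be the coordinate projection of $V$ to $\mathbb R^Z$.

System (1) has only the zero solution exactly when (I) holds and $V_Z$ contains no nonzero nonnegative vector. By Stiemke's theorem of the alternative, the latter holds exactly when some strictly positive vector is orthogonal to $V_Z$. Equivalently, $V^\perp$ contains a matrix that is zero on the support and positive on $Z$. This is (II). □

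## C Proof of Theorem 2

The procedure has two phases.

- Draw subpopulations $\pi_1,\pi_2,\dots$ independently and uniformly from the simplex of distributions on $\Omega_X$. Let $\Theta_j$ be the polytope after $j$ observations, with $\Theta_0$ the set of all links. Stop at the first $j\ge1$ for which some vertex $\tilde q$ of $\Theta_{j-1}$ lies in $\Theta_j$.
- Choose a design with $\lambda(\tilde q)$ rows that identifies $\tilde q$ and has first row $\pi_1$. Observe its other rows.

*Proof.* Write $\lambda=\lambda(q^*)$. We check three things.

*The first phase returns $q^*$.* Given the earlier draws, $\Theta_{j-1}$ has finitely many vertices. A vertex $\tilde q\neq q^*$ lies in $\Theta_j$ only if $\pi_j(\tilde q-q^*)=0$, which has probability zero. So almost surely only $q^*$ can trigger the stopping rule.

*The first phase uses at most $\lambda+1$ draws.* The link $q^*$ is a vertex of $\Theta(p)$ exactly when (I) holds. Condition (I) is the injectivity of a linear map depending linearly on $p$, so it is the nonvanishing of a polynomial in $p$. It holds at an optimal design, and hence at almost every design with $\lambda$ rows. So almost surely $q^*$ is a vertex of $\Theta_\lambda$, and it always lies in $\Theta_{\lambda+1}$.

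*The design in the second phase exists.* Start with any optimal design for $q^*$. It has no zero column, since otherwise the corresponding row of the link could be changed freely. Replace its first row by the sum of all its rows. This keeps the kernel and makes the first row strictly positive. Almost surely $\pi_1$ is strictly positive too, so we can multiply the columns by positive numbers to make the first row equal to $\pi_1$. This merely rescales the rows of the solutions of (1), so the only solution is still zero. Normalizing the other rows gives the required design.

The subpopulations used include a design that identifies $q^*$, and they number at most $(\lambda+1)+(\lambda-1)=2\lambda$. □
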